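\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\Tr}{tr}
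\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Sharp Threshold for Phase Retrieval\\ From Discrete Random Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generic measurement vectors determine every signal, up to a global phase, from $2n-1$ intensities in $\RR^n$ and from $4n-4$ intensities in $\CC^n$. Vectors with entries in a fixed alphabet are not covered by these theorems, and the recovery guarantees for them ask for an unspecified multiple of $n$.

This paper finds the threshold for every distribution of independent, identically distributed entries. It depends only on the larger of two probabilities, $\rho$: that an entry is zero, and that two entries agree. If $\rho$ is below an absolute constant, then \emph{exactly} $2n-1$ or $4n-4$ measurements remove all avoidable ambiguities. This covers phase-only measurements with a fixed, sufficiently large number of phase levels. If $\rho<1/2$, a bounded number of additional measurements suffices. If $\rho>1/2$, the threshold grows by the factor $1/(2-2\rho)$. Random signs are critical, and need $2n+(1+o(1))\sqrt{8n\log n}$ measurements. For centered subgaussian entries, non-peaky signals are determined stably, with a dimension-free constant, at every sampling ratio above the threshold.

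The main tool extends the Kahn--Koml\'os--Szemer\'edi method from random linear systems to random polynomial systems.
\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, random measurements, quantization, sharp thresholds, anti-concentration, low-rank matrix recovery
\end{IEEEkeywords}

\section{Introduction}

\subsection{Counting Measurements in Phase Retrieval}

Let $\FF$ be $\RR$ or $\CC$. In phase retrieval one observes
\begin{equation}\label{eqn-model}
y_i=\abs{\ba_i^T\bx}^2+w_i \qquad (i=1,\dots,m),
\end{equation}
with known vectors $\ba_i\in\FF^n$ and noise $w_i$, and wants to find $\bx\in\FF^n$ up to a global phase. The first question about this model is how large $m$ has to be.

For generic vectors the answer is classical. In the real case, $2n-1$ measurements are necessary and sufficient to determine all signals \cite{BCE}. In the complex case, $4n-4$ are sufficient \cite{BCMN,CEHV}. No choice of vectors can do with fewer than $4n-O(\log n)$ \cite{HMW}, and $4n-5$ Gaussian vectors fail with high probability \cite{Li}.

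A physical device does not produce generic vectors. It offers a few levels of phase or amplitude, whose number does not grow with $n$. The exceptional algebraic set in the generic theorems may then contain every available design. For example, entries of modulus one never distinguish two coordinate vectors. One would like to know what this restriction costs, both in the signals that are lost and in the number of measurements.

\subsection{Subgaussian and Discrete Measurements}

Eldar and Mendelson \cite{EM} proved stable uniqueness from $O(n)$ subgaussian measurements, under a small-ball or a fourth-moment condition. Krahmer and Liu \cite{KL}, whose paper is our starting point, removed these conditions for real signals that are not too peaky. They also analyzed PhaseLift in this setting, and asked for necessary and sufficient conditions on the measurements and the signal. Later work treats complex signals \cite{KS}, nonconvex algorithms \cite{GLW,PHLH}, heavy tails \cite{HL}, and stability in the limit of infinitely many measurements \cite{ADRT}. None of these results identifies the critical ratio $m/n$. Results near the real threshold are available for Gaussian entries \cite{BCMN} and for entries with a bounded density \cite{WHY}.

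The real problem is related to the singularity of discrete random matrices \cite{KKS,BVW,Tik,JSS}, because $2n-1$ vectors work precisely when any $n$ of them are independent. For finite alphabets with sufficiently small atoms, the known singularity bounds survive a union bound over the roughly $4^n$ minors. For three equally likely values they do not. The complex problem has no such reduction to linear algebra: one has to rule out the solutions of a random system of quadratic equations.

\subsection{Our Results}

Let the entries of the $\ba_i$ be independent copies of a random variable $\xi$. Let $\xi'$ be another independent copy, and set
\begin{equation}\label{eqn-rho}
q=\Pr[\xi=\xi'],\qquad \rho=\max\{\Pr[\xi=0],\,q\},\qquad \beta=\dim_\RR\FF .
\end{equation}
We exclude only those distributions for which no number of measurements can determine the non-peaky signals. For all others, we show that the critical ratio $m/n$ is
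\begin{equation}\label{eqn-threshold}
\alpha_*=\beta\max\Bigl\{2,\frac1{1-\rho}\Bigr\}.
\end{equation}

We prove three main results. First, in the noise-free case, discreteness costs at most a \emph{bounded number} of measurements over the generic count when $\rho<1/2$, and none when $\rho$ is small. This needs no moment assumptions, and it extends to low-rank matrices. Second, for random signs, where $\rho=1/2$, we identify the exact measurement at which uniqueness sets in. Third, for subgaussian entries, stable uniqueness holds at every ratio above $\alpha_*$. Some cases of the noise-free results are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Entries & $\rho$ & Measurements\\
\hline
$M$th roots of unity, $M\ge M_0$ & $1/M$ & $4n-4$ suffice\\
$M$th roots of unity, $M\ge3$ & $1/M$ & $4n+O(1)$ suffice\\
signs with erasure probability $0<p<1/2$ & $<1/2$ & $2n+O(1)$\\
signs & $1/2$ & $2n+(1+o(1))\sqrt{8n\log n}$\\
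signs with erasure probability $2/3$, as in \cite{KL} & $2/3$ & $3n+O(\sqrt{n\log n})$\\
\hline
\end{tabular}
\end{center}

The noise-free upper bounds come from a general statement, Theorem~\ref{thm-system}. It concerns polynomial equations in a bounded number of unknown linear forms, and says that, apart from sparse solutions, discrete random data obey the usual count of equations and unknowns. All our results are about uniqueness and stability. We do not claim an efficient algorithm at the threshold.

\subsection{Outline of the Paper, and Notation}

Section~\ref{sec-prelim} contains definitions, and Section~\ref{sec-results} states the theorems. Section~\ref{sec-outline} presents the general result, which is proved in Sections~\ref{sec-variety} and~\ref{sec-system}. Sections~\ref{sec-unique}--\ref{sec-stable} treat uniqueness, lower bounds and stability. Open questions are collected in Section~\ref{sec-discuss}.

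Vectors and matrices are in boldface, and $\be_j$ is a coordinate vector. Subscripts $J\subset[n]=\{1,\dots,n\}$ denote restriction. The Frobenius and trace norms are $\norm{\cdot}_F$ and $\norm{\cdot}_*$. A polynomial on $\FF^k$ means a real polynomial in the $\beta k$ real coordinates. The distribution of $\xi$ is fixed, and $n$ is always sufficiently large. Constants $c,C>0$ may change from line to line and, unless stated otherwise, may depend on all fixed parameters.

\section{Preliminaries}\label{sec-prelim}

\begin{definition}
We call $\xi$ \emph{nondegenerate} if it is not constant (for $\FF=\RR$), or not supported on a real affine line (for $\FF=\CC$). Following \cite{KL}, we call $\bx$ \emph{$\mu$-flat} if $\norm{\bx}_\infty\le\mu\norm{\bx}_2$.
\end{definition}

We assume throughout that $\xi$ is nondegenerate, so that $\rho<1$. This is necessary: if a complex $\xi$ lies on a line, then $\bx$ and $\bar\bx$ give the same measurements whenever $\sum_jx_j=0$.

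Let $\ba$ be a vector of $n$ independent copies of $\xi$. For Hermitian $\bH\in\FF^{n\times n}$, put
\[
Q_\bH(\ba)=\ba^T\bH\bar\ba,\qquad \calA(\bH)=(Q_\bH(\ba_i))_{i\le m}.
\]
Two signals $\bx,\bz$ give the same intensities when $\calA(\bx\bx^*-\bz\bz^*)=0$.

\begin{definition}
A matrix $\bH$ is \emph{invisible} if $Q_\bH(\ba)=0$ almost surely. The vectors $\ba_1,\dots,\ba_m$ are \emph{complete} if every matrix $\bx\bx^*-\bz\bz^*$ in the kernel of $\calA$ is invisible.
\end{definition}

Thus complete measurements separate every pair of signals that infinitely many measurements would separate.

\begin{lemma}\label{lem-invisible}
If $\abs\xi$ is not constant, only the zero matrix is invisible, and complete measurements determine every signal up to phase. If $\abs\xi$ is constant, the invisible matrices are the diagonal matrices of trace zero, and complete measurements determine every signal with at least three nonzero entries.
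\end{lemma}

\begin{proof}
For invisible $\bH$, the form $Q_\bH$ vanishes on the support of $\ba$. A second difference in coordinates $j\ne l$ gives $\re(H_{jl}\delta\bar\delta')=0$ for all differences $\delta,\delta'$ of support points of $\xi$. These differences span $\FF$ over $\RR$, so $H_{jl}=0$. The identity $\sum_jH_{jj}\abs{a_j}^2=0$ now gives both descriptions. If $\bx\bx^*-\bz\bz^*$ is nonzero, diagonal and traceless, then its range is a coordinate plane, and this plane contains $\bx$.
\end{proof}

The role of $\rho$ comes from the identity
\begin{equation}\label{eqn-atom}
\max_{\bu\ne0}\Pr[\ba^T\bu=0]=\rho .
\end{equation}
Indeed, if $\bu$ has two nonzero entries, we condition on the other coordinates, and Cauchy--Schwarz bounds every atom of $\ba^T\bu$ by $q$. The maximum is attained at $\be_1$ or at $\be_1-\be_2$. We write
\[
N_m(\bu)=\#\{i\le m:\ba_i^T\bu\ne0\}.
\]
For fixed $s$, the Vapnik--Chervonenkis inequality and a union bound over supports give
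\begin{equation}\label{eqn-vc}
\Pr\Bigl[\exists\ s\text{-sparse }\bu:\ \bigl|N_m(\bu)-m\Pr[\ba^T\bu\ne0]\bigr|>y\Bigr]\le(nm)^Ce^{-cy^2/m}.
\end{equation}

\section{Uniqueness and Stability}\label{sec-results}

\subsection{The Noise-Free Case}

Let $m_R$ be the dimension of the set of Hermitian matrices of rank at most $2R$:
\[
m_R=2R(n-R)+R\quad(\FF=\RR),\qquad m_R=4R(n-R)\quad(\FF=\CC).
\]
In particular, $m_1$ is the generic count $2n-1$ or $4n-4$.

\begin{theorem}\label{thm-main}
There are absolute constants $\rho_0>0$ and $C_0$ such that the following holds for every nondegenerate $\xi$.
\begin{itemize}
\item[(a)] If $\rho\le\rho_0$, then $m_1$ measurements are complete with probability at least $1-e^{-cn}$.
\item[(b)] If $\rho<1/2$, then $m_1+C_0$ measurements are complete with probability at least $1-e^{-cn}$.
\item[(c)] If $\rho\ge1/2$, then $m\ge\beta n/(1-\rho)+C\sqrt{n\log n}$ measurements are complete with probability at least $1-1/n$.
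\end{itemize}
More generally, for fixed $R$, parts (a) and (b) hold with $m_R$ in place of $m_1$ and with $\rho_0,C_0$ depending only on $R$. The conclusion is then that every Hermitian matrix of rank at most $2R$ in the kernel of $\calA$ is invisible.
\end{theorem}

The last statement matches the generic count for recovering matrices of rank $R$ from rank-one measurements \cite{KW}. The next result shows that both terms in (\ref{eqn-threshold}) are needed, even if all signals are promised to be flat.

\begin{prop}\label{prop-lower}
Fix $\mu\in(0,1)$. Two $\mu$-flat signals with $\bx\bx^*\ne\bz\bz^*$ give the same intensities in each of the following cases:
\begin{itemize}
\item[(a)] for any measurement vectors, if $m\le2n-C$ and $\FF=\RR$, or if $m\le4n-C\log n$ and $\FF=\CC$;
\item[(b)] with probability tending to one, if $m\le\beta n/(1-\rho)-\sqrt{n\log n}$.
\end{itemize}
\end{prop}

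For random signs, completeness can be read off from pairs of columns of the measurement matrix.

\begin{theorem}\label{thm-signs}
Let $\ba_1,\ba_2,\dots$ be independent and uniform on $\{1,-1\}^n$, and let $\FF=\RR$. Let $\tau$ be the first $m$ at which the measurements are complete. Let $\sigma$ be the first $m$ at which any two columns of $(a_{ij})_{i\le m,j\le n}$ agree in at least $n-1$ rows and disagree in at least $n-1$ rows. With probability tending to one,
\[
\tau=\sigma=2n+(1+o(1))\sqrt{8n\log n}.
\]
\end{theorem}

\subsection{The Noisy Case}

\begin{theorem}\label{thm-stable}
Let $\xi$ be nondegenerate and subgaussian, with $\EE\xi=0$ and $\EE\abs\xi^2=1$. Fix $\eps>0$ and $\mu<1/\sqrt2$. If $m\ge(1+\eps)\alpha_*n$, then with probability at least $1-e^{-cm}$,
\begin{equation}\label{eqn-stable}
\tfrac1m\norm{\calA(\bx\bx^*-\bz\bz^*)}_1\ge c\norm{\bx\bx^*-\bz\bz^*}_F
\end{equation}
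for all $\mu$-flat $\bx$ and all $\bz\in\FF^n$. If $\abs\xi$ is not constant, flatness is not needed.
\end{theorem}

In particular, in the model (\ref{eqn-model}), any minimizer $\hat\bx$ of $\norm{\calA(\bz\bz^*)-\by}_1$ satisfies $\norm{\hat\bx\hat\bx^*-\bx\bx^*}_F\le2\norm{\bw}_1/(cm)$. By Proposition~\ref{prop-lower}, the ratio $\alpha_*$ cannot be lowered.

\section{Proof Outline}\label{sec-outline}

\subsection{Random polynomial systems}

An ambiguity is a matrix $\bU$, with rows $\bx^T$ and $\bz^T$, that maps all the $\ba_i$ into the cone $\abs{y_1}=\abs{y_2}$ in $\FF^2$. We study this situation for arbitrary hypersurfaces.

Call $\bU\in\FF^{k\times n}$ \emph{$s$-spread} if every nontrivial linear combination of its rows has at least $s$ nonzero entries. Call it \emph{normalized} if $k$ of its columns form the identity matrix. A normalized matrix has $\beta k(n-k)$ free real parameters.

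\begin{theorem}\label{thm-system}
Given $k,D,\Gamma\ge1$, there is a constant $C_*$, independent of $\xi$, and for every nondegenerate $\xi$ there is an integer $s$, with the following property. Fix integers $\nu\ge0$ and $t\ge1$ with $t\log(1/q)\ge C_*$, and let
\[
m=\beta k(n-k)+\nu+t .
\]
For sufficiently large $n$, let $F_1,\dots,F_m$ be any polynomials of degree at most $D$ on $\RR^\nu\times\FF^k$. Then, with probability at least $1-e^{-\Gamma n}$, there is no pair of a $\theta\in\RR^\nu$ and a normalized $s$-spread $\bU$ such that
\begin{equation}\label{eqn-system}
F_i(\theta,\cdot)\not\equiv0\quad\text{and}\quad F_i(\theta,\bU\ba_i)=0\qquad\text{for all }i\le m.
\end{equation}
\end{theorem}

Here $t$ is the excess of equations over unknowns, and $t=1$ is allowed when $q\le e^{-C_*}$. It will matter that $s$ does not depend on $\nu$.

We classify the possible solutions by the quantity
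\[
\Lambda(\bU)=\sup\{\Pr[F(\bU\ba)=0]: F\not\equiv0,\ \deg F\le D\}.
\]
Solutions with exponentially small $\Lambda$ are excluded by a B\'ezout argument of the kind used by Heintz and Schnorr \cite{HS}.\footnote{The function $\Lambda$ is upper semicontinuous. The events below are projections of Borel sets, hence universally measurable, and Fubini's theorem applies to them.}

\begin{lemma}\label{lem-bezout}
Let $P_1,\dots,P_m$ be independent random complex polynomials of degree at most $D$ in $d$ variables. Let $\Theta\subset\CC^d$ be a Borel set and $0<\lambda\le1$. Suppose that $\Pr[P_i(\theta)=0]\le\lambda$ for all $i$ and all $\theta\in\Theta$. Then the $P_i$ have a common zero in $\Theta$ with probability at most $(D+1)^m\lambda^{m-d}$.
\end{lemma}

\subsection{Exchanging polynomial equations for linear ones}

When $\Lambda(\bU)$ is larger, the factor $(D+1)^m$ makes this bound useless. For linear systems, Kahn, Koml\'os and Szemer\'edi \cite{KKS} compare the given equations with auxiliary random equations that a solution satisfies more easily. We follow this idea, but exchange the \emph{polynomial} equations for \emph{linear} ones.

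Since $m$ barely exceeds the number of unknowns, the exchange cannot afford any loss in the exponent. If one polynomial equation holds with probability $\lambda$, we need $j$ linear equations that hold together with probability of order $\lambda^j$. The next lemma provides them.

\begin{lemma}\label{lem-variety}
Let $S_1,\dots,S_r$ be independent random vectors in $\RR^r$. Suppose that $\Pr[F(S_1+\dots+S_r)=0]\ge\lambda>0$ for a nonzero polynomial $F$ of degree at most $D$. Then there are $i,j\in[r]$ and a surjective linear map $\pi:\RR^r\to\RR^j$ such that $\pi(S_i)$ has an atom of mass at least $c(r,D)\lambda^j$.
\end{lemma}

Its proof intersects translates of a variety, as do the decoupling arguments for quadratic and geometric Littlewood--Offord problems \cite{CTV,FKS,GK}. The point here is that the exponent equals the codimension.

To overcome $(D+1)^m$, we then gain a large constant for each auxiliary vector, by passing to shorter sums. For this we use a version of Kesten's inequality \cite{Kes}.

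\begin{lemma}\label{lem-kesten}
Let $X_1,\dots,X_B$, $B\ge2$, be independent random vectors in $\RR^j$. Let $p_b$ be the probability that $X_b$ equals an independent copy of itself. If all $p_b\le1/2$, then, with an absolute constant $C$,
\[
\sup_y\Pr[X_1+\dots+X_B=y]\le\frac C{\sqrt B}\Bigl(\prod_{b=1}^Bp_b\Bigr)^{1/B}.
\]
\end{lemma}

Lemmas~\ref{lem-bezout} and~\ref{lem-kesten} are proved in the Appendix.

\section{Concentration on a variety}\label{sec-variety}

We now prove Lemma~\ref{lem-variety}. We use B\'ezout's inequality: the degrees of the components of an intersection of two irreducible varieties sum to at most the product of their degrees.

\textbf{Claim.} Let $Z\subset\CC^r$ be irreducible, of dimension $\delta<r$ and degree at most $\Delta$. Suppose that a sum of at least $\delta+1$ independent vectors lies in $Z$ with probability at least $\lambda$. Then one of the summands lies in some affine subspace of codimension $j\ge1$ with probability at least $c(r,\delta,\Delta)\lambda^j$.

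The claim implies the lemma. Apply it to a component of the complex zero set of $F$ that has probability at least $\lambda/D$. The real points of a complex affine subspace of codimension $j$ lie in a real affine subspace of codimension $j$, and we take for $\pi$ the quotient by its direction.

We prove the claim by induction on $\delta$. By fixing surplus summands and translating $Z$, we may assume that there are exactly $\delta+1$. The case $\delta=0$ is then clear. Otherwise write the sum as $S+T$, where $S$ is a single summand. The set
\[
L=\{v:Z+v=Z\}
\]
is an algebraic subgroup of $\CC^r$, hence a linear subspace. Let $j\ge1$ be its codimension.

If $y-y'\notin L$, then $(Z-y)\cap(Z-y')$ is a union of at most $\Delta^2$ irreducible varieties, of dimension less than $\delta$ and degree at most $\Delta^2$. If $T$ lies in such an intersection with probability more than $\lambda/4$, the induction hypothesis finishes the proof. So assume that
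\begin{equation}\label{eqn-nodeg}
\Pr[T\in(Z-y)\cap(Z-y')]\le\lambda/4\qquad\text{whenever }y-y'\notin L.
\end{equation}

Put $g(y)=\Pr[y+T\in Z]$ and $\Omega=\{g\ge\lambda/2\}$. Starting from $Y_0=\CC^r$, we construct irreducible $L$-invariant varieties $Y_i$, of dimension at most $r-i$ and degree at most $\Delta^i$, and keep track of
\[
w_i=\EE\bigl[\mathbf 1\{S\in Y_i\cap\Omega\}\,g(S)^{j-i}\bigr].
\]
Since $\EE[\mathbf 1\{S\in\Omega\}g(S)]\ge\lambda/2$, Jensen's inequality gives $w_0\ge(\lambda/2)^j$.

Suppose that $Y_i$ is not a coset of $L$. Then $i<j$, and $Y_i$ contains two points whose difference is not in $L$. By (\ref{eqn-nodeg}), $\Pr[Y_i+T\subset Z]\le\lambda/4$. Hence
\[
\Pr[y+T\in Z,\ Y_i+T\not\subset Z]\ge g(y)/2\qquad(y\in\Omega).
\]
Averaging over $S$ and fixing $T$, we find $v$ such that $Y_i\not\subset Z-v$ and
\[
\EE\bigl[\mathbf 1\{S\in Y_i\cap(Z-v)\cap\Omega\}\,g(S)^{j-i-1}\bigr]\ge w_i/2 .
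\]
The set $Y_i\cap(Z-v)$ has at most $\Delta^{i+1}$ components, all of smaller dimension than $Y_i$. They are $L$-invariant because $L$ is connected. One of them, which we call $Y_{i+1}$, satisfies $w_{i+1}\ge w_i/(2\Delta^{i+1})$.

After at most $j$ steps, $Y_i$ is a coset of $L$. Since $g\le1$, we obtain $\Pr[S\in Y_i]\ge w_i\ge c\lambda^j$. \qed

\section{Counting equations and unknowns}\label{sec-system}

We now prove Theorem~\ref{thm-system}. Put $r=\beta k$ and identify $\FF^k$ with $\RR^r$. For large $n$ we have $m\le(r+1)n$. Set
\[
\Gamma'=\Gamma+1+(r+1)\log(2D+1),\qquad \lambda_0=e^{-\Gamma'n/t}.
\]
We will choose a large integer $B=B(k,D,\Gamma)$ in Part 4, and we take $C_*=7r^2B\Gamma'$. The constants $c_1,c_2$ below depend only on $r$ and $D$.

\textbf{Part 1:} We first exclude solutions with $\Lambda(\bU)\le\lambda_0$. Fix the position of the identity matrix in $\bU$. The expressions $F_i(\theta,\bU\ba_i)$ are independent random polynomials of degree at most $D$ in $m-t$ real parameters. Apply Lemma~\ref{lem-bezout} to the set of real parameters for which $\Lambda(\bU)\le\lambda_0$ and all $F_i(\theta,\cdot)$ are nonzero. Summing over positions, the probability of such a solution is at most
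\begin{equation}\label{eqn-unstructured}
n^k(D+1)^m\lambda_0^t\le n^ke^{-(\Gamma+1)n}.
\end{equation}

\textbf{Part 2:} Next we find linear structure in the remaining matrices. By nondegeneracy there is $c_\xi>0$ such that every nonzero real linear functional of $\xi$ has all atoms at most $1-c_\xi$. (No real affine hyperplane of $\FF$ meets small neighborhoods of $\beta+1$ affinely independent support points.) By the Kolmogorov--Rogozin inequality \cite{Rog}, the atoms of a sum of $s_0$ independent such functionals are at most $C/\sqrt{c_\xi s_0}$. Choose $s_0$ to make this at most $1/2$, and set $s=krBs_0$.

Let $\bU$ be $s$-spread, with $\lambda/2<\Lambda(\bU)\le\lambda$, where $\lambda\in(\lambda_0,1]$ is a power of two. Deleting fewer than $s$ columns leaves a matrix of rank $k$. So we can choose $rBs_0$ disjoint sets of columns, each a basis of $\FF^k$. Partition $[n]$ into blocks $I_{i,b}$, for $i\in[r]$ and $b\in[B]$, as follows. Give each block $s_0$ of these bases, and distribute the other indices evenly, in increasing order. Only $n^{O(1)}$ partitions arise in this way. Every block has at least $2\ell_0$ elements, where
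\[
\ell_0=\lfloor n/(3rB)\rfloor .
\]

Write $S_{i,b}=\bU_{I_{i,b}}\ba_{I_{i,b}}$ and $S_i=\sum_bS_{i,b}$, so that $\bU\ba=\sum_iS_i$. Lemma~\ref{lem-variety} gives $i$, $j$ and $\pi$ such that $\pi(S_i)$ has an atom of mass at least $c_1\lambda^j$. Let $p_b$ be the probability that $\pi(S_{i,b})$ equals an independent copy of itself.

In every basis of $\FF^k$ there is a vector $\bv$ for which the first coordinate of $\pi(\xi\bv)$ is a nonzero functional of $\xi$. Hence $p_b\le1/2$ by the choice of $s_0$. Also, each $\pi(S_{i,b})$ has an atom at least as large as any atom of $\pi(S_i)$. Together with Lemma~\ref{lem-kesten}, this gives
\begin{equation}\label{eqn-pb}
p_b\ge c_1^2\lambda_0^{2r},\qquad \prod_{b=1}^B\frac{p_b}2\ge\bigl(c_2\sqrt B\,\lambda^j\bigr)^B .
\end{equation}

The kernel of $\pi$ is the graph of a linear map over some $r-j$ of the coordinates of $\RR^r$. A \emph{type} consists of $\lambda$, the partition, $i$, $j$ and this set of coordinates. We say that $\bU$ has a given type if $\Lambda(\bU)\le\lambda$ and (\ref{eqn-pb}) holds for some $\pi$ whose kernel has the prescribed form. There are $n^{O(1)}$ types, and every $s$-spread $\bU$ with $\Lambda(\bU)>\lambda_0$ has one. Fix a type, and let $E$ be the event that (\ref{eqn-system}) has a solution of this type.

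\textbf{Part 3:} We introduce the auxiliary equations. Let $\ba'$ be an independent copy of $\ba$. For each $b$, draw $\ell_0$ copies of the vector that equals $\ba-\ba'$ on $I_{i,b}$ and is zero elsewhere, independently of each other and of the measurements. Call these vectors $\bd_1,\dots,\bd_\ell$, where $\ell=B\ell_0\ge n/(4r)$.

Fix $\bU$ of the given type, with its map $\pi$. A vector $\bd$ from block $b$ satisfies $\pi(\bU\bd)=0$ with probability $p_b$. It lies in a given $\FF$-subspace of dimension at most $\ell_0$ with probability at most $q^{\ell_0}$. Indeed, in such a subspace $\ell_0$ coordinates determine the others, and all atoms of $\xi-\xi'$ are at most $q$; this is Odlyzko's argument \cite{Odl}. By the choice of $C_*$ and (\ref{eqn-pb}), for large $n$,
\[
q^{\ell_0}\le e^{-C_*\ell_0/t}\le\tfrac12c_1^2e^{-2r\Gamma'n/t}\le p_b/2 .
\]
Vectors from different blocks have disjoint supports. Exposing the vectors one at a time, we conclude that
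\begin{equation}\label{eqn-gain}
\Pr\bigl[\text{the }\bd_l\text{ are linearly independent over $\FF$, and all }\pi(\bU\bd_l)=0\bigr]
\ge\prod_b(p_b/2)^{\ell_0}\ge\bigl(c_2\sqrt B\,\lambda^j\bigr)^\ell .
\end{equation}

\textbf{Part 4:} Let $E'$ be the event that the $\bd_l$ are linearly independent, and that there exist $\theta$, $\bU$ and $\pi$ such that (\ref{eqn-system}) holds, $\Lambda(\bU)\le\lambda$, the kernel of $\pi$ has the prescribed form, and $\pi(\bU\bd_l)=0$ for all $l$. We estimate $\Pr[E']$ in two ways.

Conditioning on the measurements and using (\ref{eqn-gain}), we get
\[
\Pr[E']\ge\Pr[E]\,\bigl(c_2\sqrt B\,\lambda^j\bigr)^\ell .
\]

Now condition on linearly independent $\bd_l$, and extend them to a basis of $\FF^n$. The matrix $\bU$ is a linear function of its values on this basis. The first $\ell$ values lie in $\ker\pi$, so each is given by $r-j$ real coordinates, together with the at most $r^2$ coefficients that describe $\ker\pi$. Thus all admissible pairs $(\theta,\bU)$ are values of one polynomial map of degree at most two in
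\[
d=\nu+rn-j\ell+r^2
\]
real parameters. Since $m-d\ge j\ell-2r^2$, Lemma~\ref{lem-bezout} gives
\[
\Pr[E']\le(2D+1)^m\lambda^{j\ell-2r^2}.
\]

The factors $\lambda^{j\ell}$ cancel. As $\lambda\ge e^{-\Gamma'n}$, we are left with
\[
\Pr[E]\le e^{(2r^2+1)\Gamma'n}\bigl(c_2\sqrt B\bigr)^{-n/(4r)}\le e^{-(\Gamma+1)n},
\]
provided that $B$ is large in terms of $k$, $D$ and $\Gamma$. Summing over the types and adding (\ref{eqn-unstructured}) proves the theorem. \qed

\section{Proofs of Theorems \ref{thm-main} and \ref{thm-signs}}\label{sec-unique}

\subsection{The kernel of the sampling operator}

Just above the generic count, every avoidable ambiguity is caused by a sparse vector that is orthogonal to too many measurement vectors.

\begin{prop}\label{prop-kernel}
For each $R$ there is a constant $C_R$, independent of $\xi$, with the following property. Fix $M$ and an integer $t\ge1$ with $t\log(1/q)\ge C_R$, and let $m_R-1+t\le m\le Mn$. With probability at least $1-e^{-cn}$, every Hermitian $\bH$ of rank at most $2R$ with $\calA(\bH)=0$ is either invisible or has the following form. For some set $J$ with $\abs J\le C$,
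\[
\bH_{J^c,J^c}=0,\qquad \bH_{J,J^c}\ne0,
\]
and every nonzero column $\bu$ of $\bH_{J,J^c}$, extended by zeros, satisfies $N_m(\bu)\le\beta Rn+C$.
\end{prop}

\begin{proof}
We use Theorem~\ref{thm-system} with $D=5$: for $k=2R$ with $\Gamma=1$, which defines $C_R$, and for $1\le k<2R$ with $\Gamma=M+1$. Let $s$ be large enough for all these applications.

Let $\bH\ne0$, let $W$ be its range, and let the rows of $\bV$ be a basis of $W$. Then $Q_\bH(\ba)=\Phi(\bV\ba)$ for a nonzero Hermitian form $\Phi$. Start with $J=\emptyset$. As long as the restriction of $W$ to $J^c$ contains a nonzero vector with fewer than $s$ nonzero entries, add its support to $J$. Each step lowers the dimension of the restriction, so we end with $\abs J\le2Rs$. Let $k$ be the final dimension.

\emph{The case $k=2R$.} Here $J=\emptyset$ and $\bV$ is $s$-spread. Choose $\bV$ normalized, and scale $\Phi$ so that one of its real coefficients is $1$. With the remaining coefficients as $\theta$, there are exactly $m_R-1$ unknowns. Theorem~\ref{thm-system} excludes this case with probability $1-O(e^{-n})$.

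\emph{The case $k=0$.} Here $\bH$ is supported on $J\times J$. Let $E_J$ be the real span of the support of $\ba_J\ba_J^*$. It has bounded dimension. Every proper subspace of $E_J$ has probability at most $1-c$, as one sees by taking small neighborhoods of a basis of support points. So the $m$ samples span $E_J$, for all $J$ at once, with probability $1-e^{-cn}$. On this event $\bH$ is invisible.

\emph{The case $0<k<2R$.} Write $\bV\ba=\bV_J\ba_J+\bM\bU\ba_{J^c}$, where $\bU$ has $k$ rows and is normalized and $s$-spread. Condition on the columns of the measurement matrix indexed by $J$, and put
\[
F_i(\theta,\by)=\Phi(\bV_J\ba_{i,J}+\bM\by),\qquad\theta=(\Phi,\bV_J,\bM).
\]
These polynomials have degree at most five, and $\theta$ has bounded dimension. Apply Theorem~\ref{thm-system} with a sufficiently large fixed excess, and take a union bound over $J$, the dimensions, and at most $2^{Mn}$ sets of rows. With probability $1-e^{-cn}$, for every such $\bH$ in the kernel, at most $\beta kn+C$ indices $i$ have $F_i(\theta,\cdot)\not\equiv0$.

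If $F_i(\theta,\cdot)\equiv0$, then $\bH_{J^c,J^c}=0$ and $\ba_{i,J}^T\bH_{J,J^c}=0$. Since $m>\beta kn+C$, this happens for some $i$, so $\bH_{J^c,J^c}=0$. Consequently $k=\rank\bH_{J,J^c}$ and $\rank\bH\ge2k$, which gives $k\le R$. Finally, $\ba_i^T\bu\ne0$ implies $F_i(\theta,\cdot)\not\equiv0$, so $N_m(\bu)\le\beta Rn+C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

Take $t=\max\{1,\lceil C_R/\log(1/q)\rceil\}$. Then $t=1$ if $\rho\le\rho_0:=\min\{e^{-C_R},1/3\}$, and $t$ is bounded in terms of $R$ alone if $\rho<1/2$.

In parts (a) and (b) we have $m=2\beta Rn+O(1)$ and $1-\rho>1/2$. By (\ref{eqn-atom}) and (\ref{eqn-vc}), with probability $1-e^{-cn}$, all nonzero $C$-sparse $\bu$ satisfy $N_m(\bu)\ge(\beta R+c)n$. So the second alternative in Proposition~\ref{prop-kernel} cannot occur.

In part (c) we may take the smallest admissible $m$, since adding measurements preserves completeness. Then $m\ge m_1+t$. The same argument applies, using (\ref{eqn-vc}) with $y$ a large multiple of $\sqrt{n\log n}$. \qed

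\subsection{Proof of Theorem \ref{thm-signs}}

Let $\bu=\be_j\pm\be_l$ with $j\ne l$, and let $\bu'=\be_j\mp\be_l$. The sign vectors with $\ba^T\bu\ne0$ span the hyperplane orthogonal to $\bu'$. Note that $\sigma$ is the first $m$ with $N_m(\bu)\ge n-1$ for all these $\bu$.

If $N_m(\bu)\le n-2$, then some $\bv\notin\RR\bu'$ is orthogonal to all the $\ba_i$ with $\ba_i^T\bu\ne0$. The signals $\bv+\bu$ and $\bv-\bu$ give the same intensities, although some sign vector separates them. Hence $\tau\ge\sigma$ always.

Next, $\min_\bu N_m(\bu)=(m-Z_m)/2$, where $Z_m=\max_{j<l}\abs{\sum_{i\le m}a_{ij}a_{il}}$. These sums are pairwise independent. For $m$ of order $n$, each exceeds $\gamma\sqrt{m\log n}$ in modulus with probability $n^{-\gamma^2/2+o(1)}$. The first and second moment methods give $Z_m=(2+o(1))\sqrt{m\log n}$ with high probability. This proves the formula for $\sigma$.

We may therefore apply Proposition~\ref{prop-kernel} and (\ref{eqn-vc}) at $m=\sigma$, by a union bound over $2n+C\le m\le3n$. Suppose that $\bH=\bx\bx^T-\bz\bz^T$ lies in the kernel and is not invisible. Write $\bH=\bu\bv^T+\bv\bu^T$. Since $\bH_{J^c,J^c}=0$, one of the two vectors, say $\bu$, is supported on $J$. The proposition gives $N_m(\bu)\le n+C$.

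Unless $\bu$ is a multiple of some $\be_j\pm\be_l$, the Erd\H{o}s--Littlewood--Offord inequality \cite{Erd} gives $\Pr[\ba^T\bu=0]\le3/8$, which contradicts (\ref{eqn-vc}). So let $\bu=\be_j\pm\be_l$. The first $n-1$ vectors with $\ba_i^T\bu\ne0$, with coordinate $l$ deleted, form a uniform square sign matrix. Such a matrix is singular with probability at most $e^{-cn}$ \cite{KKS}, so we may assume that all $O(n^2)$ of them are invertible. Since $\bv$ is orthogonal to these $n-1$ vectors, it is a multiple of $\bu'$. Then $\bH$ is invisible, a contradiction. \qed

\section{Lower bounds}\label{sec-lower}

We now prove Proposition~\ref{prop-lower}. Fix an integer $k>\max\{4,2/\mu^2\}$. It suffices to find $\bu,\bv$ with
\begin{equation}\label{eqn-pair}
\norm{\bv}_\infty<\mu\norm{\bv}_2,\qquad \bu\bv^*+\bv\bu^*\ne0,\qquad \calA(\bu\bv^*+\bv\bu^*)=0,
\end{equation}
since $\bv\pm t\bu$ are then the required signals for small $t>0$.

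Suppose that $\bu\ne0$ and $N_m(\bu)\le\beta n-k$. The last condition in (\ref{eqn-pair}) defines a real subspace of vectors $\bv$ of dimension at least $k$. An extreme point of its intersection with $[-1,1]^{\beta n}$ has at least $k$ real coordinates equal to $\pm1$, so it satisfies the first condition. The second condition holds if $\FF=\RR$. It also holds if $\bu$ is $2$-sparse, because $\bv$ has at least three nonzero entries.

For the real case of (a), choose $\bu$ orthogonal to $\min\{m,n-1\}$ of the measurement vectors. For (b), choose $\bu\in\{\be_1,\be_1-\be_2\}$ attaining (\ref{eqn-atom}). Then $N_m(\bu)$ is binomial with mean $(1-\rho)m$, and Chebyshev's inequality applies.

For the complex case of (a), we adapt the topological obstruction of \cite{HMW} to flat signals. If (\ref{eqn-pair}) has no solution, then $[\bv]\mapsto\calA(\bv\bv^*)/\norm{\bv}_2^2$ is an immersion into $\RR^m$ of the open set
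\[
O=\{[\bv]\in\CP^{n-1}:\norm{\bv}_\infty<\mu\norm{\bv}_2\}.
\]
Let $E$ be the kernel of a $k\times n$ Vandermonde matrix with distinct nodes. Its nonzero vectors have more than $k$ nonzero entries. By compactness, there is $\eta>0$ such that its unit vectors have more than $k$ entries of modulus at least $\eta$. On these unit vectors define $\varphi(\bv)_j=v_j/\max\{\abs{v_j},\eta\}$. This induces a continuous map from $\mathbb P(E)=\CP^N$ to $O$, where $N=n-k-1$.

The map $\varphi$ multiplies coordinates by positive numbers, so linear interpolation gives a homotopy in $\CP^{n-1}$ from $\varphi$ to the inclusion. Therefore $\varphi^*T\CP^{n-1}$ contains a copy of $T\CP^N$, and $T\CP^N$ embeds in a trivial real bundle of rank $m$. By Hirsch's theorem \cite{Hir}, $\CP^N$ immerses in $\RR^{m+1}$. But $\CP^N$ does not immerse in $\RR^{4N-2b(N)-1}$, where $b(N)$ is the number of ones in the binary expansion of $N$ \cite{SS}. Hence $m\ge4n-O(\log n)$. \qed

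\section{Proof of Theorem \ref{thm-stable}}\label{sec-stable}

We split the signals into large and small coordinates, as is common in small-ball estimates (see \cite{ADRT} for phase retrieval). The small coordinates have approximate rank $0$, $1$ or $2$. The last two cases produce the two terms in (\ref{eqn-threshold}). For the standard subgaussian estimates used below, see \cite{Ver}.

\textbf{Part 1:} We need two facts about a single measurement. Let $\bH=\bx\bx^*-\bz\bz^*$ be as in the theorem, scaled so that $\norm{\bH}_*=1$. The first fact is
\begin{equation}\label{eqn-pop}
\EE\abs{Q_\bH(\ba)}\ge\kappa
\end{equation}
for a constant $\kappa>0$. As in \cite{KL,KS}, this follows from moment estimates. The fourth moment of $Q_\bH(\ba)$ is bounded, so by H\"older's inequality it suffices to bound the second moment from below. The terms of
\[
Q_\bH(\ba)=\Tr\bH+\sum_jH_{jj}(\abs{a_j}^2-1)+\sum_{j<l}2\re(H_{jl}a_j\bar a_l)
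\]
are orthogonal, and the real covariance of $\xi$ is nonsingular. Hence
\[
\EE Q_\bH(\ba)^2\ge(\Tr\bH)^2+\operatorname{Var}(\abs\xi^2)\sum_jH_{jj}^2+c\sum_{j\ne l}\abs{H_{jl}}^2 .
\]
This settles the case of nonconstant modulus. Otherwise, suppose that $\abs{\Tr\bH}$ and the Frobenius norm of the off-diagonal part are at most a small number $\chi$. The nonzero eigenvalues of $\bH$ are then $\pm\frac12+O(\chi)$. By Weyl's inequality, $\bH$ is within $O(\chi)$ of some $\frac12(\be_j\be_j^*-\be_l\be_l^*)$ in operator norm. Since $\bx$ is in the range of $\bH$, it is within $O(\chi)\norm{\bx}_2$ of a $2$-sparse vector. Flatness forces $\chi\ge c\sqrt{1-2\mu^2}$, which proves (\ref{eqn-pop}).

The second fact is
\begin{equation}\label{eqn-ball}
\lim_{\delta\to0}\ \sup_n\ \sup_{\norm{\bu}_2=1}\Pr[\abs{\ba^T\bu}\le\delta]\le\rho .
\end{equation}
Take any sequence of unit vectors, with entries ordered by decreasing modulus. Along a subsequence they converge coordinatewise to some $\bu^\infty\in\ell_2$. By Lindeberg's theorem, along a further subsequence, $\ba^T\bu$ converges in law to $\sum_ju_j^\infty a_j$ plus an independent Gaussian of variance $1-\norm{\bu^\infty}_2^2$. If this variance is positive, the limit has no atoms. Otherwise its atom at zero is at most $\rho$, by the proof of (\ref{eqn-atom}). The portmanteau theorem gives (\ref{eqn-ball}).

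\textbf{Part 2:} We fix the constants and the typical event. Choose $\omega>0$, depending only on $\eps$ and $\rho$, such that
\[
(1-5\omega)m\ge2\beta n,\qquad(1-\rho-5\omega)m\ge\beta n .
\]
By (\ref{eqn-ball}), choose $\delta\le1/8$ such that $\Pr[\abs{\ba^T\bu}\le3\delta]\le\rho+\omega/2$ for all unit vectors. Small constants $t_0,t_1,t_2,\eta$ will be chosen in this order. For any fixed $\eta$, the following statements hold with probability $1-e^{-cm}$, where $K\ge1$ depends only on $\xi$:
\begin{itemize}
\item[(i)] $\sum_i\abs{\ba_i^T\bu}^2\le K^2m\norm{\bu}_2^2$ for all $\bu$;
\item[(ii)] for every $\eta^{-2}$-sparse unit vector $\bu$, at most $(\rho+\omega)m$ rows have $\abs{\ba_i^T\bu}\le3\delta$;
\item[(iii)] $\frac1m\norm{\calA(\bH')}_1\ge\EE\abs{Q_{\bH'}(\ba)}-\kappa/4$ for all Hermitian $\bH'$ with $\norm{\bH'}_*\le1$ that are supported on at most $\eta^{-2}$ coordinates.
\end{itemize}
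Here (i) is the usual operator norm bound. Statement (ii) follows as in (\ref{eqn-vc}), and (iii) follows from (i), Bernstein's inequality and a net of size $n^{O(1)}$.

By the spectral theorem, $\bH=\bff\bff^*-\bg\bg^*$ with $\bff\perp\bg$ and $\norm{\bff}_2^2+\norm{\bg}_2^2=1$. Let $\bV$ have rows $\bff^T,\bg^T$, and put $G(\by)=\abs{y_1}-\abs{y_2}$. Then $\abs{Q_\bH(\ba)}\ge G(\bV\ba)^2$. Write $\bV=\bV_0+\bT$, where $\bV_0$ retains the at most $\eta^{-2}$ columns of norm greater than $\eta$. Let $s_1\ge s_2$ be the singular values of $\bT$.

If $s_1\le t_0$, then $\bH$ is within $3t_0$ in trace norm of the matrix $\bH'$ built from $\bV_0$. By (\ref{eqn-pop}), (i) and (iii),
\[
\tfrac1m\norm{\calA(\bH)}_1\ge\tfrac34\kappa-3t_0(1+K^2)\ge\kappa/2
\]
for small $t_0$.

In the other cases, it suffices to show that more than $\omega m$ rows satisfy $\abs{G(\bV\ba_i)}>t$, with $t=t_1$ or $t=t_2$. If this fails and $\norm{\bV-\bV'}_F\le2t$, then (i) gives
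\begin{equation}\label{eqn-net}
\abs{G(\bV'\ba_i)}\le(1+3K/\sqrt\omega)\,t\qquad\text{for all but }2\omega m\text{ rows}.
\end{equation}
We will exclude (\ref{eqn-net}) on a net. In doing so, we may replace the contribution of the small columns by a Gaussian vector with the same real covariance. By Lindeberg's theorem, this changes expectations of bounded Lipschitz functions by an amount that tends to zero with $\eta$, uniformly in the matrix. Since $\eta$ is chosen last, a Gaussian small-ball bound $Ct$ transfers at the two scales $t_1,t_2$, with a larger $C$ that does not depend on the scale being used.

\textbf{Part 3:} Suppose that $s_1>t_0$ and $s_2\le t_1$, and put $t=t_1\le1/8$. Then $\bT$ is within $t$ of a matrix $\bp\bv^T$, where $\bp\in\FF^2$ is a unit vector and $\bv^T=\bp^*\bT$. In particular, $\norm{\bv}_2>t_0$ and $\norm{\bv}_\infty\le\eta$. The matrices $\bV'=\bV_0+\bp\bv^T$ that arise in this way contain a $t$-net of size at most $n^{O(1)}(C/t)^{\beta n}$.

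For a point of this net, $\bV'\ba=\bh+\zeta\bp$, where $\bh=\bV_0\ba$ and $\zeta=\ba^T\bv$ are independent. We have
\[
P(\zeta):=\abs{h_1+\zeta p_1}^2-\abs{h_2+\zeta p_2}^2=\gamma\abs\zeta^2+2\re(\bar b\zeta)+\abs{h_1}^2-\abs{h_2}^2 .
\]
Here $\gamma=\abs{p_1}^2-\abs{p_2}^2$ and $b=\ba^T\bu$, where $\bu$ is the part of $\bar p_1\bff-\bar p_2\bg$ on the large columns. If $\abs\gamma\le1/8$, orthogonality gives $\norm{\bar p_1\bff-\bar p_2\bg}_2^2\ge7/16$. The part on the small columns has norm at most $\abs\gamma+t\le1/4$, so $\norm{\bu}_2\ge1/3$.

Put $L=K/\sqrt\omega$, and call a row \emph{good} if $\norm{\bh}_2^2+\abs\zeta^2\le L^2$ and $\max\{\abs\gamma,\abs b\}\ge\delta$. By (i) and (ii), at most $(\rho+2\omega)m$ rows are not good. For every $\bh$ that can occur in a good row, and all $y>0$, we claim that
\begin{equation}\label{eqn-volume}
\operatorname{vol}\{\zeta\in\FF:\abs\zeta\le2L,\ \abs{G(\bh+\zeta\bp)}\le y\}\le C(\delta,L)\,y .
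\end{equation}
For $\FF=\RR$, $\abs G$ is the smaller modulus of two affine functions of $\zeta$, which have bounded coefficients and product $P$. Each of them therefore has a coefficient bounded away from zero, and (\ref{eqn-volume}) follows. For $\FF=\CC$, we have $\abs P\le5Ly$ on the set in question. If $\abs\gamma\ge\delta/(4L)$, the set lies in an annulus of area at most $10\pi Ly/\abs\gamma$. Otherwise $\abs b\ge\delta$, and the derivative of $P$ in the direction $b/\abs b$ is at least $\delta$ on the disc. This proves (\ref{eqn-volume}).

The Gaussian corresponding to $\zeta$ has density bounded in terms of $t_0$ and $\xi$. So a row is good and satisfies the inequality in (\ref{eqn-net}) with probability at most $Ct$. If (\ref{eqn-net}) holds, there are at least $(1-\rho-4\omega)m\ge\beta n+\omega m$ such rows. The probability of this, for some point of the net, is at most
\[
n^{O(1)}(C/t)^{\beta n}\,2^m(Ct)^{\beta n+\omega m}\le n^{O(1)}(C't^\omega)^m\le e^{-m}
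\]
when $t_1$ is small enough.

\textbf{Part 4:} Suppose that $s_2>t_1$, and put $t=t_2$. These matrices $\bV$ contain a $t$-net of size at most $(C/t)^{2\beta n}$. At each net point, the real covariance of $\bT\ba$ is at least $ct_1^2$ times the identity. The corresponding Gaussian has an independent isotropic summand of this variance. Condition on everything except the first $\FF$-coordinate of that summand. Then $\abs{y_1}$ has density at most $C/t_1$, and $y_2$ is fixed.

So each row satisfies the inequality in (\ref{eqn-net}) with probability at most $Ct$, where $C$ depends on $t_1$. Since $(1-2\omega)m\ge2\beta n+\omega m$, the probability that (\ref{eqn-net}) holds somewhere on the net is at most
\[
(C/t)^{2\beta n}\,2^m(Ct)^{2\beta n+\omega m}\le e^{-m}
\]
when $t_2$ is small enough. As $\norm{\bH}_F\le\norm{\bH}_*=1$, we obtain (\ref{eqn-stable}) with constant $\min\{\kappa/2,\omega t_1^2,\omega t_2^2\}$. \qed

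\section{Discussion}\label{sec-discuss}

For independent, identically distributed, nondegenerate entries, the cost of dropping the small-ball assumption comes almost entirely from vectors with one or two nonzero coordinates. Such vectors are the only signals that can be lost. They also raise the sampling ratio, even for flat signals, precisely when one of them is orthogonal to a measurement vector with probability above one half. Ambiguities that involve no sparse vector cost only a bounded number of measurements.

We have not computed $\rho_0$ or $C_0$, and the values from our proof would be poor. We expect that $2n-1$ and $4n-4$ measurements suffice whenever $\rho<1/2$. For entries uniform on $\{-1,0,1\}$, this would mean that all maximal minors of a $(2n-1)\times n$ random matrix are nonzero with high probability. Our method does not reach this statement.

Two further questions are whether an efficient and stable algorithm exists at every ratio above $\alpha_*$, and what the threshold is for Fourier measurements with quantized masks. In the second problem the rows are dependent, so already Lemma~\ref{lem-bezout} needs a substitute.

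\appendix[Two auxiliary estimates]

\begin{proof}[Proof of Lemma~\ref{lem-bezout}]
We show by induction on $m$ that, for every irreducible variety $Y\subset\CC^d$, a common zero in $\Theta\cap Y$ exists with probability at most
\[
\deg(Y)\,(D+1)^m\lambda^{m-\dim Y}.
\]
This is trivial if $m=0$ or $\Theta\cap Y=\emptyset$. Otherwise $P_m$ vanishes identically on $Y$ with probability at most $\lambda$, as one sees by testing one point of $\Theta\cap Y$. By independence and induction, this case contributes at most $\deg(Y)(D+1)^{m-1}\lambda^{m-\dim Y}$. If $P_m$ does not vanish on $Y$, then the components of $Y\cap\{P_m=0\}$ have dimension $\dim Y-1$ and total degree at most $D\deg Y$. Applying the induction hypothesis to them gives at most $D$ times the previous contribution. Add the two bounds, and finally take $Y=\CC^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-kesten}]
We use the level-set method of Hal\'asz \cite{Hal}. Fix $y$. If the laws of the $X_b$ are replaced by independent empirical laws of growing size, all probabilities in the statement converge in probability to their original values. It therefore suffices to treat finitely supported laws with $p_b\le2/3$. Their supports and $y$ generate a free abelian group. This group has a homomorphism to $\mathbb Z$ that is injective on any prescribed finite set, so we may assume that the $X_b$ are integers.

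For $\theta\in\RR/\mathbb Z$, put $f_b(\theta)=\abs{\EE e^{2\pi i\theta X_b}}^2$, so that $\int f_b=p_b$. Fourier inversion and H\"older's inequality give
\[
\Pr\Bigl[\sum_bX_b=y\Bigr]\le\prod_b\Bigl(\int f_b^{B/2}\Bigr)^{1/B}.
\]
Drop the index $b$, and let $X'$ be an independent copy of $X$. The function
\[
\psi(\theta)=\sqrt{1-f(\theta)}=\sqrt2\,\norm{\sin(\pi\theta(X-X'))}_{L_2}
\]
is subadditive. Its level sets $E_u=\{\psi\le u\}$ thus satisfy $E_u+E_v\subset E_{u+v}$, and Markov's inequality gives $\abs{E_{1/2}}\le4p/3<1$. Nonempty compact subsets of the circle satisfy $\abs{E+E'}\ge\min\{1,\abs E+\abs{E'}\}$ \cite{Kne}. It follows that, for $0<u\le1/2$,
\[
\abs{E_u}\le\abs{E_{1/2}}/\lfloor1/(2u)\rfloor\le6up .
\]
Let $N=B/2\ge1$. We use $f\le3/4$ outside $E_{1/2}$ and $f\le e^{-\psi^2}$ inside, and obtain
\[
\int f^N\le(3/4)^{N-1}p+\int_0^\infty6up\cdot2Nu\,e^{-Nu^2}\,du\le Cp/\sqrt N .
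\]
Substituting this into the product proves the lemma.
\end{proof}

\end{document}
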